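\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=0.75in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\cO}{\mathcal{O}}

\title{Incentive Compatibility Against Undominated Opponents in Finite Stochastic Dynamic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mechanism design for finite-horizon stochastic dynamic games with finitely many types and outcomes, quasilinear private values, and independently evolving types. Take any direct mechanism in which truth-telling is a Nash equilibrium for every profile of initial types. We modify it so that truth-telling is the unique best response to all opponents who avoid strictly dominated strategies, while changing its equilibrium result only with an arbitrarily small probability. Two rounds of strict dominance therefore deliver nearly optimal welfare at every horizon. The modification uses off-equilibrium payments that can be exponential in the horizon. We give a family of games in which every nearly efficient mechanism with this property needs exponential payments, and in which no nearly efficient mechanism has dominant strategies. With publicly known initial types, a third round of dominance brings all payments down to the scale of the original mechanism. With private and well-separated initial types, four rounds and polynomial payments suffice.
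\end{abstract}

\section{Introduction}\label{sec:intro}

Electricity markets increasingly rely on participants whose private information arrives over time. A flexible load learns its cost of curtailment only after the day-ahead market has closed, and the state of a battery depends on how it was dispatched the day before. Efficient mechanisms for such settings are known \cite{ISS,BV10,AS}, but they make truth-telling only a Nash equilibrium, or a variant of one. A player is right to be truthful provided that everyone else is. It may do better by lying if the others react to past outcomes in some other way.

Satchidanandan and Dahleh \cite{SD} argued that a market should not require its participants to guess so precisely how others behave. For two-stage games repeated forever with independent and identically distributed types, they made truth-telling optimal against all opponents who avoid bankrupting strategies. They presented this as a step towards a larger goal: going beyond Nash equilibrium in broad classes of dynamic games. Their method compares long-run frequencies of bids with reported distributions. It has no direct counterpart in a game that is played once, that ends, or that involves irreversible decisions.

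We ask how little a player needs to assume about its opponents in a general dynamic game. The assumption that we use is that no opponent plays a strictly dominated strategy. Every expected-utility maximizer satisfies it, whatever its beliefs. More generally, we count the rounds of elimination of strictly dominated strategies that are needed to single out truth-telling. Backward induction suggests that this number should grow with the horizon. We show that it need not.

Throughout, the horizon and the sets of types and outcomes are finite, values are private, utilities are quasilinear, and the players' types evolve independently given the outcomes. The dynamics may be persistent, controlled, nonstationary and privately known. There are three results.
\begin{enumerate}
\item \emph{Two rounds suffice} (Theorem \ref{thm:two}). Suppose that truth-telling is a Nash equilibrium of a direct mechanism for every profile of initial types. The mechanism can be modified so that truth-telling is the unique best response to all undominated opponents. Its equilibrium outcomes and payments change only with a probability $\epsilon>0$ of the designer's choosing. In particular, welfare can be made arbitrarily close to optimal.
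\item \emph{Two rounds can require exponential payments} (Theorem \ref{thm:lower}). In a family of two-player games with public initial types, making one strategy optimal against all undominated opponents either loses a fixed fraction of the welfare or requires payments exponential in the horizon. Dominant strategies lose that fraction whatever the payments.
\item \emph{One or two more rounds remove this cost} (Theorem \ref{thm:four}). Let $R$ bound the total valuation and payment of a player in the original mechanism. With public initial types, three rounds and payments of at most $20R$ suffice. With $n$ players whose initial types are private, four rounds and payments of order $nR^2/(\epsilon\sigma)$ suffice, where $\sigma$ measures how well the initial types can be told apart.
\end{enumerate}
For the games in the second result, near efficiency is thus impossible in one round, takes exponential payments in two, and is possible with linear payments in three.

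The main idea is to offer a reward for discovering a profitable deviation. A player who believes that some lie would pay can disclose the lie to the social planner. The planner evaluates it against the other players' actual bids and pays a multiple of the gain. Disclosing a lie with a small probability then strictly dominates using it. Once nobody lies, there is nothing to disclose.

These results do not contain the theorem of \cite{SD}, which permits infinitely many distributions and holds almost surely for long-run averages. Ours concern expected utility. They also use secret randomization by the planner, and we make no claim about computational efficiency.

Section \ref{sec:model} formulates the problem. Sections \ref{sec:two}, \ref{sec:lower} and \ref{sec:four} prove the three results in order. Section \ref{sec:dr} applies them to demand response, Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes.

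\noindent\textbf{Notation:} Profiles are written in boldface, and a hat marks a bid. For a sequence $x$, we write $x^t$ for $(x(0),\ldots,x(t))$. The norm $\|\cdot\|$ is Euclidean, and $e_\delta$ is the probability vector concentrated at $\delta$.

\section{Problem Formulation}\label{sec:model}

A finite stochastic dynamic game with $n\geq2$ players, a social planner, and stages $t=0,\ldots,H$ consists of
\begin{enumerate}
\item a finite set $\cO_t$ of outcomes for each stage,
\item a finite set $\Delta_{i,t}$ of types for each player $i$ and each stage,
\item valuation functions $v_{i,t}:\Delta_{i,t}\times\cO_t\to\mathbb{R}$,
\item for $t<H$, transition kernels $P_{i,t}(\cdot\,|\,\delta,o)$ from $\Delta_{i,t}\times\cO_t$ to $\Delta_{i,t+1}$, and
\item a cost $c(o^H)$ that the planner incurs for the outcome sequence $o^H$.
\end{enumerate}
At stage $t$, player $i$ privately observes its type $\delta_i(t)$. The planner then chooses an outcome $o(t)$, which everyone observes. Given the past, the next types are drawn independently, with $\delta_i(t+1)\sim P_{i,t}(\cdot\,|\,\delta_i(t),o(t))$. The total valuation of player $i$ is
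$$v_i(\delta_i^H,o^H)\coloneqq\sum_{t=0}^Hv_{i,t}(\delta_i(t),o(t)).$$

Following \cite{SD}, we call the initial type $\theta_i\coloneqq\delta_i(0)$ the \emph{supertype}, and write $\Theta_i\coloneqq\Delta_{i,0}$. No prior on supertypes is assumed. Later types may record the supertype and any part of the player's history, so the supertype can determine the entire law of the player's future. Supertypes are \emph{public} if each $\Theta_i$ is a singleton. The social welfare is $\sum_iv_i-c$. We denote by $W^*(\bth)$ its largest expected value for a planner who observes types as they arrive.

We assume throughout that there are \emph{no duplicate types}: if $\delta\neq\delta'$ in $\Delta_{i,t}$, then either $v_{i,t}(\delta,\cdot)-v_{i,t}(\delta',\cdot)$ is not constant, or $t<H$ and $P_{i,t}(\cdot\,|\,\delta,o)\neq P_{i,t}(\cdot\,|\,\delta',o)$ for some $o$. This is a normalization. Working back from the last stage, one can subtract from each valuation its mean over outcomes, add the expectation of that mean to the preceding stage, and merge types that have become identical.

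\subsection{Mechanisms and strategies}

In a \emph{mechanism}, the players send private messages from finite sets at every stage. The planner chooses each outcome from the messages received so far, and collects a payment from each player after stage $H$. It may randomize secretly. A player's utility is its total valuation less its payment.

A history $(\delta_i^t,o^{t-1})$ is \emph{possible} for $\theta_i$ if it starts at $\theta_i$ and all of its type transitions have positive probability. A \emph{strategy} for supertype $\theta_i$ assigns a message to every possible history. We denote the finite set of these strategies by $\Lambda_i^0(\theta_i)$, and the expected utility of player $i$ by $u_i(\bS,\bth)$.

\subsection{Direct mechanisms}

In a \emph{direct mechanism} $(g,p)$, the message at stage $t$ is a bid $\widehat\delta_i(t)\in\Delta_{i,t}$, the outcome is $g_t(\widehat\bde^t)$, and the payments are $p_i(\widehat\bde^H)$. We call a strategy in a direct mechanism a \emph{bidding policy}, and denote the truthful policy by $T$. Let $U_i(\bth)$ be player $i$'s expected utility when everyone uses $T$.

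\begin{definition}
A direct mechanism is \emph{Nash incentive compatible} if, for every $\bth$ and $i$, no bidding policy gives player $i$ more than $U_i(\bth)$ against truthful opponents.
\end{definition}

Given $(g,p)$, we fix $R\geq1$ such that $\sum_t\max|v_{i,t}|+\max|p_i|\leq R$ for every $i$.

\subsection{Undominated strategies}

For $k\geq1$, let $\Lambda_i^k(\theta_i)$ be obtained from $\Lambda_i^{k-1}(\theta_i)$ by deleting each strategy to which some mixture of strategies in $\Lambda_i^0(\theta_i)$ is strictly preferred, against every $\bth_{-i}$ and every $\bS_{-i}$ with $S_j\in\Lambda_j^{k-1}(\theta_j)$ for all $j\neq i$. A best response to any such $(\bth_{-i},\bS_{-i})$ belongs to $\Lambda_i^k(\theta_i)$, so these sets are nonempty. The strategies in $\Lambda_i^1(\theta_i)$ are called \emph{undominated}.

\begin{definition}
A mechanism is \emph{solvable in $k$ rounds} if $\Lambda_i^k(\theta_i)$ is a singleton for every $i$ and $\theta_i$.
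\end{definition}

\subsection{Dominance against undominated opponents}

\begin{definition}
A choice of a strategy $S_i^*(\theta_i)$ for each $i$ and $\theta_i$ is a \emph{Dominant-against-Undominated Equilibrium (DUE)} if each $S_i^*(\theta_i)$ is a best response to every profile of undominated strategies of the other players, whatever their supertypes.
\end{definition}

A dominant strategy equilibrium is a DUE. A DUE is a Nash equilibrium for every $\bth$, because its strategies are best responses and hence undominated. If a mechanism is solvable in two rounds, then the surviving strategies form a DUE, and each is the \emph{unique} best response to undominated opponents. DUE is a finite-horizon analogue of the dominant strategy non-bankrupting equilibrium of \cite{SD}, with dominated strategies taking the place of bankrupting ones.

\subsection{Mechanism Design Problem}

Fix a Nash incentive compatible mechanism $(g,p)$ and $\epsilon\in(0,1)$. A mechanism \emph{$\epsilon$-implements $(g,p)$ in $k$ rounds} if it is solvable in $k$ rounds and the surviving strategies produce the outcomes and payments of truthful play in $(g,p)$, except on an event of probability $\epsilon$ drawn by the planner before play. We seek such mechanisms with $k$ independent of the game, and we ask how large their payments have to be.

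\section{A Two-Round Mechanism for Stochastic Dynamic Games}\label{sec:two}

In both of our mechanisms, a player bids its type at every stage and also selects an \emph{option} at stage $0$. A strategy is therefore an option together with a bidding policy. With probability $\epsilon$, the planner ignores the options and runs a lottery. Otherwise it applies a \emph{main rule}. It announces neither this draw nor the options.

\subsection{The lottery}

The purpose of the lottery is to attach a positive cost to every lie.

\begin{lemma}\label{lem:lottery}
For each $i$ there is a randomized rule $Q_i$ that chooses all outcomes from player $i$'s bids alone and charges it an amount in $[0,1]$, under which $T$ is the unique optimal bidding policy for every supertype.
\end{lemma}

\begin{proof}
We omit the index $i$. Let $\E_0$ denote expectation when outcomes are drawn independently and uniformly. Let $V_t(\delta)$ be the expected valuation from stage $t$ onwards of type $\delta$ under such outcomes, and define
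$$A_t(\delta,o)\coloneqq v_t(\delta,o)+\sum_{\delta'}P_t(\delta'\,|\,\delta,o)V_{t+1}(\delta')-V_t(\delta).$$
Terms involving $P_H$ are omitted here and below. The vector $A_t(\delta)\coloneqq A_t(\delta,\cdot)$ sums to zero and has entries in $[-2R,2R]$. By telescoping, the expected total valuation under any rule is $V_0(\theta)+\E\sum_tA_t(\delta(t),o(t))$. Since there are no duplicate types, there is $d\in(0,1]$ such that
\begin{align}
\|A_t(\delta')-A_t(\delta)\|^2+\frac{1}{|\cO_t|}\sum_{o}\|P_t(\cdot\,|\,\delta',o)-P_t(\cdot\,|\,\delta,o)\|^2\geq d\label{eq:d}
\end{align}
for all $t$ and all $\delta\neq\delta'$. Put $\lambda\coloneqq1/(4R^2\max_t|\cO_t|)$ and $\alpha_t\coloneqq\frac{\lambda}{2(H+1)}(d/3)^{H-t}$. The rule tosses a fair coin.

On heads, it draws a stage $\tau$ uniformly. Outcomes at other stages are uniform. At stage $\tau$, outcome $o$ has probability $1/|\cO_\tau|+\lambda A_\tau(\widehat\delta(\tau),o)$. The charge is $\frac\lambda2\|A_\tau(\widehat\delta(\tau))\|^2$. Given $\tau$, the expected utility is
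$$V_0(\theta)+\frac\lambda2\E_0\Big[\|A_\tau(\delta(\tau))\|^2-\|A_\tau(\widehat\delta(\tau))-A_\tau(\delta(\tau))\|^2\Big].$$
On tails, all outcomes are uniform, and the charge is the second sum in (\ref{eq:objective}) below. Both charges lie in $[0,1]$. Up to a constant, the player's expected utility is the negative of
\begin{align}
\frac12\E_0\bigg[\sum_{t=0}^H\alpha_H\|A_t(\widehat\delta(t))-A_t(\delta(t))\|^2+\sum_{t=0}^{H-1}\alpha_t\big\|P_t(\cdot\,|\,\widehat\delta(t),o(t))-e_{\widehat\delta(t+1)}\big\|^2\bigg].\label{eq:objective}
\end{align}

Take a policy $b\neq T$, and let $t$ be the last stage at which it lies at some possible history. Make its stage-$t$ bid truthful and leave its other bids unchanged. The next bid, if there is one, is truthful. The conditional expectation of the $t$-th term of the second sum, given the history and $o(t)$, is therefore $\alpha_t\|P_t(\cdot\,|\,\widehat\delta(t),o(t))-P_t(\cdot\,|\,\delta(t),o(t))\|^2$ plus a quantity that does not depend on $\widehat\delta(t)$.

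At each history where $b$ lied at stage $t$, the two stage-$t$ terms thus fall by at least $\alpha_td$ in conditional expectation, by (\ref{eq:d}). The only other term affected is the $(t-1)$-th term of the second sum, if $t\geq1$. It rises by at most $2\alpha_{t-1}=2\alpha_td/3$. Hence (\ref{eq:objective}) falls by at least $\pi\alpha_0d/6$, where $\pi>0$ is the smallest probability of a possible history under uniform outcomes. There are finitely many policies, so $T$ is the unique optimum, and every other policy loses at least $\pi\alpha_0d/6$.
\end{proof}

The \emph{lottery} selects a player $i$ uniformly, runs $Q_i$, and gives every player a lump sum of $2R$. For a given player and supertype, let $\ell(b)$ be $\frac{\epsilon}{n(1-\epsilon)}$ times the loss from using $b$ instead of $T$ in $Q_i$. Let $w_i$ be the player's expected utility under the main rule. Its bids have no effect when the lottery selects someone else, so
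\begin{align}
u_i=(1-\epsilon)\big[w_i-\ell(b)\big]+\text{a term that does not depend on player $i$'s strategy}.\label{eq:reduction}
\end{align}
We may therefore compare strategies by $w_i-\ell(b)$. Let $\gamma\in(0,1]$ be the largest number in that interval such that $\ell(b)\geq\gamma$ for all players, all supertypes and all $b\neq T$.

\subsection{Challenges}

Player $i$ may either \emph{accept} or file a \emph{challenge} $(\theta',b')$, where $\theta'\in\Theta_i$ and $b'$ is a bidding policy for $\theta'$. The challenge asserts that supertype $\theta'$ would gain by using $b'$ against the present opponents. The main rule is as follows.
\begin{enumerate}
\item If everyone accepts, the planner runs $(g,p)$.
\item Otherwise, it draws all outcomes independently and uniformly, gives every player $R$, and charges each challenger a fee of $4R$.
\item If player $i$ is the only challenger, it also receives the reward (\ref{eq:reward}), which may be negative.
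\end{enumerate}

To compute the reward, the planner simulates a type sequence $\widetilde\delta^H$ that starts at $\theta'$ and follows player $i$'s kernels along the realized outcomes. For $b\in\{b',T\}$, let $\widehat\bde_b$ consist of the other players' actual bids and the bids that $b$ produces from the simulated types and realized outcomes. Define
$$Y(b)\coloneqq\ind_{\{o(t)=g_t(\widehat\bde_b^t)\text{ for all }t\}}\Big[v_i(\widetilde\delta^H,o^H)-p_i(\widehat\bde_b^H)\Big].$$
With $N\coloneqq\prod_t|\cO_t|$ and $M\coloneqq6R/\gamma$, the reward is
\begin{align}
MN\big[Y(b')-Y(T)\big].\label{eq:reward}
\end{align}

The challenger cannot manipulate the simulated types, because the planner draws them. It cannot reward or punish the bids of others either, because once it challenges, the main rule's outcomes depend on nobody's bids.

\begin{theorem}\label{thm:two}
Consider a game as in Section \ref{sec:model}, a Nash incentive compatible mechanism $(g,p)$, and $\epsilon\in(0,1)$.
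\begin{enumerate}
\item The mechanism above $\epsilon$-implements $(g,p)$ in two rounds. Accepting and bidding truthfully is the unique best response to every profile of undominated strategies.
\item Payments are at most $3R$ in absolute value in equilibrium, and at most $3R+12NR^2/\gamma$ under any strategies.
\item If truth-telling has nonnegative expected utility in $(g,p)$ against all opponents, then so does accepting and bidding truthfully in the new mechanism.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$, $\bth$ and the opponents' strategies. Let $J(\theta',b')$ be the expected gain of supertype $\theta'$ from using $b'$ instead of $T$ in $(g,p)$, against the opponents' bidding policies.

Consider a path consisting of outcomes, simulated types and opponents' types, and let $q$ be the product of its type transition probabilities. Under uniform outcomes, the path has probability $q/N$. If the simulated player took part in $(g,p)$ with policy $b$, the path would have probability $q$ times the indicator in $Y(b)$. Hence $N\,\E Y(b)$ is that player's expected utility in $(g,p)$. A sole challenger's expected reward is therefore $MJ(\theta',b')$, and
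\begin{align}
MJ(\theta',b')-4R\leq w_i\leq MJ(\theta',b')-2R.\label{eq:sole}
\end{align}

\emph{Round 1.} We show that accepting with a policy $b\neq T$ is strictly dominated by the following mixture: bid truthfully, file the challenge $(\theta_i,b)$ with probability $1/M$, and otherwise accept.

Suppose first that all opponents accept. Let $w\in[-R,R]$ be the value of $w_i$ when player $i$ accepts and uses $T$. Accepting with $b$ gives $w_i-\ell(b)\leq w+J(\theta_i,b)-\gamma$. By (\ref{eq:sole}), the mixture gives at least
$$\Big(1-\frac1M\Big)w+J(\theta_i,b)-\frac{4R}{M}\geq w+J(\theta_i,b)-\frac{5R}{M}>w+J(\theta_i,b)-\gamma.$$
Suppose next that some opponent challenges. Then player $i$'s strategy affects $w_i$ only through the fee. The mixture loses $4R/M<\gamma$ in fees, whereas $b$ loses $\ell(b)\geq\gamma$. This proves the domination.

\emph{Round 2.} Each undominated opponent either challenges, or accepts and bids truthfully. If some opponent challenges, then a challenge by player $i$ costs $4R$ and earns nothing. If all opponents accept, then they are truthful, so $J(\theta',b')\leq0$ for every $(\theta',b')$ by Nash incentive compatibility. By (\ref{eq:sole}), any challenge then gives at most $-2R$, whereas accepting with $T$ gives at least $-R$. Thus accepting with $T$ is strictly better than every challenge in both cases, and it is the only survivor.

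When everyone uses this strategy, the main rule is truthful play in $(g,p)$. This proves the first statement. The second follows from $|Y(b)|\leq R$. For the third, the lump sums make the utility of an accepting player nonnegative whenever $(g,p)$ is not run.
\end{proof}

Suppose that $n$ is fixed, that the outcome sets, type sets, kernels and valuations of each stage come from a fixed finite list, and that $R$ is polynomial in $H$. Then $d$ can be chosen independently of $H$. The last line of the proof of Lemma \ref{lem:lottery} shows that the payments in Theorem \ref{thm:two} are then at most $e^{O(H)}/\epsilon$.

\subsection{Efficiency and individual rationality}

Let $h_i$ be any functions with $h_i(\bth_{-i})\leq W^*(\bth)$ for all $\bth$. As in \cite{SD}, one may take the optimal welfare without player $i$ whenever it satisfies this inequality.

\begin{corollary}\label{cor:efficient}
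For every game as in Section \ref{sec:model} and every $\zeta>0$, there is a mechanism that is solvable in two rounds and has the following properties for every $\bth$. Its equilibrium expected welfare is at least $W^*(\bth)-\zeta$. Player $i$'s equilibrium expected utility is within $\zeta$ of $W^*(\bth)-h_i(\bth_{-i})$. The equilibrium strategy has nonnegative expected utility against all opponents.
\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:two} to the team mechanism of \cite{AS}, with correction terms of the kind introduced by Cs\'oka \cite{Csoka21}. Let $W_t(\bde,o^{t-1})$ be the optimal expected sum of all valuations from stage $t$ onwards, less $c(o^H)$. Let $g$ choose an outcome that attains the maximum in the Bellman equation at the current bids. Put $X_t\coloneqq W_t(\widehat\bde(t),o^{t-1})$. For $t\geq1$, let $X_t^i$ be the average of this expression over its $i$-th type argument, drawn from $P_{i,t-1}(\cdot\,|\,\widehat\delta_i(t-1),o(t-1))$. Let $\overline X_t$ be the corresponding average over all $n$ type arguments. Define
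\begin{align}
p_i\coloneqq h_i(\widehat\bth_{-i})-\sum_{j\neq i}v_j(\widehat\delta_j^H,o^H)+c(o^H)+\sum_{t=1}^H\big(X_t^i-\overline X_t\big).\label{eq:team}
\end{align}
If the opponents are truthful, the last sum has mean zero whatever player $i$ does. Its expected utility is then the expected welfare less $h_i(\bth_{-i})$, which $T$ maximizes. So $(g,p)$ is Nash incentive compatible, with or without the last sum.

If player $i$ is truthful, summing the Bellman equations shows that its utility is $X_0-h_i(\widehat\bth_{-i})+\sum_{t\geq1}(X_t-X_t^i)$. Given the past, $\delta_i(t)$ is independent of the opponents' stage-$t$ bids. The expected utility is therefore $W^*(\theta_i,\widehat\bth_{-i})-h_i(\widehat\bth_{-i})\geq0$ against all opponents. Welfare and equilibrium utilities are bounded independently of $\epsilon$, so it remains only to take $\epsilon$ small.
\end{proof}

\section{The Necessity of Exponential Payments}\label{sec:lower}

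Can the large stakes in (\ref{eq:reward}) be avoided? We show that in general they cannot, even if the planner is willing to lose welfare at a small constant rate per stage.

The game $\Gamma_m$ has two players, public supertypes, no planner's cost, and $H=4m$. After a trivial stage $0$ there are $2m$ blocks of two stages each. Player $1$ is the \emph{leader} in blocks $j\leq m$, and player $2$ is the leader in blocks $j>m$. The other player is the \emph{follower}.

In the first stage of block $j$, the leader learns a sign $a_j\in\{-1,1\}$, which remains its type for the block, and the planner chooses $x_j\in\{-1,1\}$. In the second stage, the follower learns a sign $s_j$, and the planner chooses $y_j\in\{-1,1\}$. All the signs $a_j,s_j$ are independent and uniform. The valuations in the block are
$$k_ja_j(x_j+3y_j)\ \text{ for the leader},\qquad 4k_js_jy_j\ \text{ for the follower},$$
where $k_j=1$ for $j\leq m$ and $k_j=4$ for $j>m$. The efficient outcomes are $x_j=a_j$ and $y_j=s_j$, and $W^*=25m$. Any other choice in a block loses at least $2$ in welfare.

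\begin{theorem}\label{thm:lower}
Let $m\geq200$. Suppose that a mechanism for $\Gamma_m$, with payments at most $B$ in absolute value, has a DUE $\bS^*$ whose expected welfare is at least $W^*-m/500$. Then
\begin{enumerate}
\item $B\geq m\,(e^{m/128}-20)$, and
\item $\bS^*$ is not a dominant strategy equilibrium, whatever the value of $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We identify a pattern of outcomes that no undominated strategy of player $2$ is likely to produce. We then construct a belief under which producing it is profitable. Only a very large payment can reconcile the two facts.

We use the Azuma--Hoeffding inequality \cite{Azuma}: a submartingale that starts at zero and has $m$ increments bounded by $r$ in absolute value ends at or below $-z<0$ with probability at most $e^{-z^2/(2mr^2)}$. A player \emph{feeds} a sign to $S_i^*$ if it follows $S_i^*$, then and later, as though it had observed that sign. For a key $\kappa\in\{-1,1\}^{2m}$, define
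$$Z_\kappa\coloneqq\sum_{j\leq m:\ \kappa_j=-1}a_j(x_j+3y_j),\qquad E_\kappa\coloneqq\{Z_\kappa\leq-m/2\}.$$

\begin{lemma}\label{lem:rare}
If $S_1^*$ is a best response to $S_2$, then $\Prob(E_\kappa)\leq e^{-m/128}$ under $(S_1^*,S_2)$ for every $\kappa$.
\end{lemma}

\begin{proof}
Fix $j\leq m$ and an event $F$ determined by $(a_r,x_r,y_r)_{r<j}$. Let player $1$ deviate by feeding $-a_j$ in place of $a_j$ when $F$ occurs. The fed sign is still uniform and independent of the past. The joint law of fed signs, outcomes and payments is therefore unchanged. The true valuation differs from the valuation at the fed signs only in block $j$, where it changes sign on $F$. The deviation thus changes expected utility by $-2\,\E[\ind_Fa_j(x_j+3y_j)]$, the expectation being under $(S_1^*,S_2)$. This change cannot be positive. Since $F$ is arbitrary, the partial sums of $Z_\kappa$ form a submartingale with increments bounded by $4$, and the bound follows.
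\end{proof}

We define two strategies for each key. Under $S_1^\kappa$, player $1$ follows $S_1^*$, except that if $E_\kappa$ occurs, it feeds $\kappa_jx_j$ in place of $s_j$ in every block $j>m$. It knows by then whether $E_\kappa$ has occurred. Under $S_2^\kappa$, player $2$ follows $S_2^*$, feeding $\kappa_jx_j$ in place of $s_j$ in blocks $j\leq m$, and $\kappa_ja_j$ in place of $a_j$ in blocks $j>m$. Write $u_2^*\coloneqq u_2(\bS^*)$.

\begin{lemma}\label{lem:key}
If $\kappa$ is drawn uniformly and $(S_1^\kappa,S_2^\kappa)$ is played, then $\Prob(E_\kappa)\geq0.96$ and player $2$'s expected utility is at least $u_2^*+2m$.
\end{lemma}

\begin{proof}
Let $\widetilde a_j$ and $\widetilde s_j$ be the signs fed in block $j$. Each is uniform and independent of the earlier fed signs and of the planner's randomness. For $j\leq m$, this holds because $\kappa_j$ has not been used before $\widetilde s_j=\kappa_jx_j$ is formed. For $j>m$, the pair $(\widetilde a_j,\kappa_j)=(\kappa_ja_j,\kappa_j)$ is uniform and independent of the past, including $E_\kappa$. The outcome $x_j$ depends on this pair only through $\widetilde a_j$, so $\widetilde s_j$ is uniform and independent as well.

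Consequently, the fed signs, outcomes and payments have the same joint law as the true signs, outcomes and payments under $\bS^*$. Player $2$'s expected utility thus exceeds $u_2^*$ by the expected difference between its true valuation and its valuation at the fed signs.

Call block $j$ \emph{good} if $x_j=\widetilde a_j$ and $y_j=\widetilde s_j$, and let $\beta$ be the number of other blocks. The welfare hypothesis and the equality of laws give $\E\beta\leq m/1000$. Let $\nu$ be the number of $j\leq m$ with $\kappa_j=-1$. Such a block contributes $-2$ to $Z_\kappa$ if it is good, and at most $4$ otherwise. Hence $Z_\kappa\leq-2\nu+6\beta$, and $E_\kappa$ occurs whenever $\nu\geq2m/5$ and $\beta\leq m/20$. The Azuma--Hoeffding and Markov inequalities give
$$\Prob(E_\kappa^c)\leq e^{-m/50}+0.02\leq0.04.$$

In a block $j\leq m$, the difference in player $2$'s valuations is $4(s_j-\widetilde s_j)y_j$. The true sign $s_j$ is never used, so this has mean at least $-4$. In a block $j>m$, the difference is
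$$4(\kappa_j-1)\,\widetilde a_j(x_j+3y_j)\geq-32.$$
If the block is good and $E_\kappa$ occurs, then $x_j=\widetilde a_j$ and $y_j=\kappa_j\widetilde a_j$, and the difference equals $16\cdot\ind_{\{\kappa_j=-1\}}$. In all other cases it falls short of that value by at most $48$. The total expected difference is therefore at least
$$-4m+8m-48\big(\E\beta+m\,\Prob(E_\kappa^c)\big)\geq4m-48(0.041)m\geq2m.\qedhere$$
\end{proof}

By Lemma \ref{lem:key}, some key satisfies $u_2(S_1^\kappa,S_2^\kappa)\geq u_2^*+2m$. Let $S_2$ be a best response to $S_1^\kappa$. It is undominated, so $S_1^*$ is a best response to it, and Lemma \ref{lem:rare} applies. The plays of $(S_1^\kappa,S_2)$ and $(S_1^*,S_2)$ coincide outside $E_\kappa$, and player $2$'s utility is at most $B+20m$ in absolute value. Therefore
$$u_2^*+2m\leq u_2(S_1^\kappa,S_2)\leq u_2(S_1^*,S_2)+2(B+20m)e^{-m/128}.$$
Since $\bS^*$ is a Nash equilibrium, $u_2(S_1^*,S_2)\leq u_2^*$. This proves the first statement.

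If $S_1^*$ were dominant, Lemma \ref{lem:rare} would apply to every $S_2^\kappa$. The strategies $S_1^\kappa$ and $S_1^*$ agree in the first $m$ blocks. Averaging over keys would give $0.96\leq e^{-m/128}$, which is false for $m\geq200$.
\end{proof}

Together with Corollary \ref{cor:efficient} and the estimate following Theorem \ref{thm:two}, this shows that the payments needed to solve $\Gamma_m$ in two rounds with a welfare loss of at most $m/500$ are $e^{\Theta(H)}$.

\section{Small Payments with Three or Four Rounds}\label{sec:four}

The factor $N$ in (\ref{eq:reward}) arises because the planner evaluates a deviation without carrying it out. Carrying it out needs much smaller stakes, but it exposes the other players to a lying opponent, which may tempt them to lie. We therefore give them a further option that protects them from challenges at almost no cost.

\subsection{Separated supertypes}

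\begin{definition}
For $\sigma\in(0,1]$, the supertypes are \emph{$\sigma$-separated} if for each $i$ there is a randomized rule, using only player $i$'s bids and charging at most $R$ in absolute value, under which $T$ is optimal for every supertype and every policy with a false supertype bid loses at least $\sigma$.
\end{definition}

By Lemma \ref{lem:lottery}, every game is $\sigma$-separated for some $\sigma>0$. Section \ref{sec:dr} gives an example in which $\sigma$ does not depend on the horizon. In this section we replace $Q_i$ by its equal mixture with the separating rule, and redefine $\ell$ and $\gamma$ accordingly. Then (\ref{eq:reduction}) still holds, and $\ell(b)\geq\gamma_0\coloneqq\epsilon\sigma/(2n)$ whenever $b$ misreports the supertype. Put
$$D\coloneqq4R,\qquad\varphi\coloneqq\gamma/8,\qquad\eta\coloneqq\gamma_0/(12D).$$

\subsection{The main rule}

There are four options, ranked from $0$ to $3$: \emph{accept}, \emph{challenge} with some $(\theta',b')$, \emph{hedge}, and \emph{veto}. A player's \emph{situation} is the highest rank chosen by its opponents.

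Let $\overline v_i(\theta,o^H)$ be the expected total valuation of supertype $\theta$ when the outcome sequence is fixed in advance to be $o^H$. To \emph{compensate} player $i$ is to pay it $U_i(\widehat\bth)-\overline v_i(\widehat\theta_i,o^H)$. Fix an arbitrary default outcome sequence. The main rule is as follows.
\begin{enumerate}
\item If everyone accepts, the planner runs $(g,p)$.
\item If someone vetoes, it chooses the default outcomes.
\item If nobody vetoes and at least two players do not accept, it chooses the default outcomes and compensates everyone.
\item If player $i$ challenges or hedges and all others accept, the planner simulates truthful opponents with supertypes $\widehat\bth_{-i}$. It applies $g$ and $p_i$ to their bids and those of player $i$, and compensates the real opponents.
\item In case 4, if player $i$ challenged with $(\theta',b')$, then with probability $\eta$ the planner holds a \emph{trial} instead. It runs $(g,p)$ with the real opponents and a simulated player $i$ of supertype $\theta'$ who uses $b'$. If $X$ is the simulated player's realized utility, then the challenger is compensated and also receives $\frac2\eta[X-U_i(\theta',\widehat\bth_{-i})]$.
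\end{enumerate}
In addition, a challenge costs $2\varphi$, a hedge costs $\varphi$, and a veto costs $2D$. A hedger receives a prize of $4D$ in situation $1$. A vetoer receives a prize of $3D+D/\eta$ in situations $1$ and $2$.

When supertypes are public, we remove the veto and set $\eta=1$.

\begin{theorem}\label{thm:four}
Consider a game as in Section \ref{sec:model}, a Nash incentive compatible mechanism $(g,p)$, and $\epsilon\in(0,1)$.
\begin{enumerate}
\item If supertypes are public, the mechanism above $\epsilon$-implements $(g,p)$ in three rounds, and all payments are at most $20R$ in absolute value.
\item If supertypes are private and $\sigma$-separated, it $\epsilon$-implements $(g,p)$ in four rounds, and all payments are at most $404\,nR^2/(\epsilon\sigma)$ in absolute value.
\end{enumerate}
In both cases the surviving strategy is to accept and bid truthfully.
\end{theorem}

\begin{proof}
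Fix $i$, $\bth$ and the opponents' strategies. These determine $\widehat\bth_{-i}$ and player $i$'s situation. In situations $0$, $1$ and $2$, put $z\coloneqq U_i(\theta_i,\widehat\bth_{-i})$. In situation $3$, let $z$ be player $i$'s expected valuation of the default outcomes. Since $z$ does not depend on player $i$'s strategy, (\ref{eq:reduction}) allows us to compare strategies by their \emph{score} $w_i-z-\ell(b)$.

Let $f=1$ if player $i$'s policy $b$ misreports its supertype, and $f=0$ otherwise. By the choice of constants,
\begin{align}
4D\eta f\leq\ell(b)/3\ \text{ for all }b,\qquad2\varphi\leq\ell(b)/4\ \text{ for all }b\neq T.\label{eq:small}
\end{align}
Let $G(\theta',b')$ be the expected utility of supertype $\theta'$ using $b'$ in $(g,p)$ against the opponents' bidding policies, less $U_i(\theta',\widehat\bth_{-i})$.

Whenever player $i$ is compensated, the outcomes are chosen without using its bids after stage $0$. They are then independent of the random draws that drive its type transitions, and its expected valuation is $\E\,\overline v_i(\theta_i,o^H)$. Its expected valuation plus compensation therefore equals $z$ if $f=0$, and is at most $3R\leq z+D$ if $f=1$. When it plays against simulated truthful opponents, it obtains at most $z$ by Nash incentive compatibility, and exactly $z$ if $b=T$. These facts give the following upper bounds on $w_i-z$, with fees and prizes included.
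\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
Situation & $0$ & $1$ & $2$ & $3$\\\hline
Accept & $G(\theta_i,b)$ & $D$ & $Df$ & $0$\\
Challenge $(\theta',b')$ & $2G(\theta',b')+D\eta f-2\varphi$ & $Df-2\varphi$ & $Df-2\varphi$ & $-2\varphi$\\
Hedge & $-\varphi$ & $4D+Df-\varphi$ & $Df-\varphi$ & $-\varphi$
\end{tabular}
\end{center}
For $b=T$, every entry is exact except that for accepting in situation $1$. A veto gives $w_i-z\in[-3D,-D]$ in situations $0$ and $3$, and $w_i-z\geq D/\eta$ in situations $1$ and $2$.

In each round below, $b$ and $f$ refer to the strategy being eliminated. The dominating mixture always bids truthfully.

\emph{Round 1: accepting with $b\neq T$ is eliminated.} Challenge with $(\theta_i,b)$ with probability $\frac12$, veto with probability $\eta f$, and hedge with the remaining probability, which is at least $\frac14$. In situations $0$ to $3$ respectively, this mixture scores at least
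$$G(\theta_i,b)-2\varphi-3D\eta f,\qquad D-2\varphi,\qquad Df-2\varphi,\qquad-2\varphi-3D\eta f.$$
By (\ref{eq:small}), each of these strictly exceeds the corresponding entry in the first row less $\ell(b)$.

\emph{Round 2: challenges are eliminated.} In situation $0$ all opponents are now truthful, so $G\leq0$ and $G(\theta_i,T)=0$. Veto with probability $\eta f$ and otherwise hedge. This scores at least $-\varphi-3D\eta f$ in situations $0$ and $3$, where a challenge scores at most $D\eta f-2\varphi-\ell(b)$. It scores at least $Df-\varphi$ in situations $1$ and $2$, where a challenge scores at most $Df-2\varphi$. By (\ref{eq:small}), the mixture is better by at least $\varphi$ in every situation.

\emph{Round 3: hedges are eliminated.} Situation $1$ no longer occurs, and accepting with $T$ scores zero in the others. Veto with probability $\eta f$ and otherwise accept. This scores at least $-3D\eta f\geq-\ell(b)$ in situations $0$ and $3$, where a hedge scores at most $-\varphi-\ell(b)$. It scores at least $Df$ in situation $2$, where a hedge scores at most $Df-\varphi$.

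\emph{Round 4: vetoes are eliminated.} Only situations $0$ and $3$ remain. A veto scores at most $-D$, and accepting with $T$ scores zero.

With public supertypes, $f$ is always zero. None of the mixtures then uses the veto, and the fourth round is unnecessary.

It remains to bound the payments. Those of the lottery are at most $3R$, a compensation is at most $2R$, and the reward from a trial is at most $D/\eta$. A hedger's payment is at most $2R+4D+\varphi\leq20R$ in absolute value, a challenger's at most $2R+D/\eta+2\varphi$, and a vetoer's at most $2D+D/\eta$. With public supertypes, $D/\eta=4R$. Otherwise $D/\eta=384\,nR^2/(\epsilon\sigma)$. Both bounds follow.
\end{proof}

Theorem \ref{thm:four} controls the size of the payments, but not the margins by which strategies are dominated. The fee $\varphi$ may be exponentially small in the horizon, because it has to be less than the expected cost of a lie at a rare history.

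\section{Application to Demand Response Markets}\label{sec:dr}

Consider a finite version of the demand response market of \cite{SD}, operated for $L$ days. On day $l$, provider $i$ incurs the cost $\delta_i(l)x^2/2$ for curtailing $x$ units. Curtailments lie in a finite subset of $[0,1]$ that contains $0$ and $1$. The cost parameters lie in a finite subset of $[0,1]$ and are drawn independently from a privately known distribution $\theta_i$, which belongs to a finite set. The operator buys reserve a day ahead and covers any remaining imbalance in real time, at a total daily cost of $O(n)$.

This is a game of Section \ref{sec:model} with $H=L$. The type at stage $l$ is $(\theta_i,\delta_i(l))$ for $1\leq l<L$, and is $\delta_i(L)$ on the last day. The outcome at stage $l$ consists of that day's curtailments and the next day's reserve purchase. Corollary \ref{cor:efficient} gives a nearly efficient and individually rational market in which truth-telling is the unique best response to undominated opponents. This holds for every $L$, including $L=1$, where there are no frequencies to test.

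To apply Theorem \ref{thm:four}, let $\rho\in(0,1]$ be a lower bound on the distance between distinct cost parameters and between distinct supertypes. Consider the following rule for one provider, where $\widehat\delta$ is the cost that it bids on day $1$. The provider curtails one unit on that day with probability $1-\widehat\delta$, and otherwise never curtails. It is paid
$$\frac{1-\widehat\delta^{\,2}}{4}-\frac{\rho^2}{8}\big\|\widehat\theta-e_{\widehat\delta}\big\|^2.$$
The first term less the expected cost of curtailment equals $-(\widehat\delta-\delta)^2/4$ plus a quantity that does not depend on the bids. A false cost bid therefore loses at least $\rho^2/4$, and the second term cannot repay more than this. So a truthful cost bid is optimal after any supertype bid. A false supertype bid then loses $\frac{\rho^2}{8}\|\widehat\theta-\theta\|^2$. The supertypes are thus $\sigma$-separated with $\sigma=\rho^4/8$, for every $L$.

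The payments (\ref{eq:team}) without the last sum, with $h_i$ of order $nL$, have $R=O(nL)$. Taking $\epsilon=1/(nL)$ in Theorem \ref{thm:four} gives a market that is solvable in four rounds. Its expected welfare loss over all $L$ days is $O(1)$, and its payments are $O(n^4L^3/\rho^4)$ under any behavior.

Theorems \ref{thm:two} and \ref{thm:four} also apply when providers receive fresh private forecasts, have persistent costs, or hold storage whose state depends on past dispatch. The states must be finite and must evolve independently given the outcomes.

\section{Related Work}\label{sec:related}

Two-stage stochastic mechanism design is due to Ieong, So and Sundararajan \cite{ISS}. Efficient mechanisms for general dynamic environments were given by Bergemann and V\"alim\"aki \cite{BV10} and by Athey and Segal \cite{AS}; see \cite{BV19} for a survey. Their incentive guarantees presume that the other players will be truthful. Ma and Kumar \cite{MK} obtain a stronger guarantee for linear quadratic Gaussian systems. Penta \cite{Penta} studies full implementation in dynamic environments without assumptions on beliefs, using backward-induction reasoning. The question of the present paper comes from Satchidanandan and Dahleh \cite{SD}, as does the approach of using very large payments to exclude the opponents' harmful strategies.

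Cs\'oka \cite{Csoka21} shows that iterated weak dominance can eliminate all efficient profiles of the balanced team mechanism. He gives a mechanism in which truth-telling guarantees each player a prescribed expected utility against arbitrary opponents. This approach is developed further in \cite{Csoka25,CV}. A utility guarantee does not make truth-telling a best response to non-truthful opponents, and Theorem \ref{thm:lower} shows that the best-response property can be exponentially more expensive. Those mechanisms also offer budget balance and resistance to collusion, which we do not address.

Approximate implementation by iterated strict dominance goes back to Abreu and Matsushima \cite{AM}. We borrow from them the use of a small lottery to make incentives strict; see also \cite{BM}. In their construction the number of rounds grows as the approximation improves, and the long chain of reasoning was criticized in \cite{GR}. Short elimination arguments are known in static environments, under complete information \cite{Sjostrom} and for particular classes of Bayesian problems \cite{AGY,AGR}. B\"orgers and Li \cite{BL} study static mechanisms in which a player needs only its beliefs about the others' preferences and confidence in their rationality. Offering a player an extra message that pays when others misbehave is the device of Ma, Moore and Turnbull \cite{MMT} and of Mookherjee and Reichelstein \cite{MR}, and our challenges belong to that tradition. In a dynamic game, the additional difficulty is to evaluate a history-dependent deviation without giving the other players a reason to lie. To our knowledge, neither a horizon-independent bound on the number of rounds for this class of games nor the exponential gap between two and three rounds was previously known.

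Several of our tools are standard. The lottery uses the quadratic scoring rule \cite{Brier}, and the reward (\ref{eq:reward}) is the importance sampling estimator of off-policy evaluation \cite{PSS}. Cancelling payments by means of deviations that preserve the law of the bids is the argument behind cyclical monotonicity \cite{Rochet}.

\section{Conclusion}\label{sec:conclusion}

In finite dynamic games with independent private values and quasilinear utilities, every Nash incentive compatible mechanism can be approximated by one in which a player need only assume that its opponents avoid strictly dominated strategies. This can require payments that are exponential in the horizon. One further round of reasoning removes that cost when supertypes are public, and two further rounds do so when they are private and well separated. We have not determined whether three rounds and polynomial payments suffice for private, well-separated supertypes. We also leave open whether two rounds suffice with a continuum of supertypes or with types that are correlated across players.

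\begin{thebibliography}{99}
\bibitem{ISS} S. Ieong, A. M.-C. So, and M. Sundararajan, ``Stochastic mechanism design,'' in \emph{Proc. Workshop on Internet and Network Economics}, 2007.
\bibitem{BV10} D. Bergemann and J. V\"alim\"aki, ``The dynamic pivot mechanism,'' \emph{Econometrica}, vol. 78, 2010.
\bibitem{AS} S. Athey and I. Segal, ``An efficient dynamic mechanism,'' \emph{Econometrica}, vol. 81, 2013.
\bibitem{SD} B. Satchidanandan and M. A. Dahleh, ``Incentive compatibility in two-stage repeated stochastic games,'' arXiv:2203.10206, 2022.
\bibitem{Csoka21} E. Cs\'oka, ``A robust efficient dynamic mechanism,'' arXiv:2110.15219, 2021.
\bibitem{Azuma} K. Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Mathematical Journal}, vol. 19, 1967.
\bibitem{BV19} D. Bergemann and J. V\"alim\"aki, ``Dynamic mechanism design: An introduction,'' \emph{Journal of Economic Literature}, vol. 57, 2019.
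\bibitem{MK} K. Ma and P. R. Kumar, ``Incentive compatibility in stochastic dynamic systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 66, 2021.
\bibitem{Penta} A. Penta, ``Robust dynamic implementation,'' \emph{Journal of Economic Theory}, vol. 160, 2015.
\bibitem{Csoka25} E. Cs\'oka, ``Prior-free collusion-proof dynamic mechanisms,'' arXiv:2511.15727, 2025.
\bibitem{CV} E. Cs\'oka and M. Viczi\'an, ``Risk-minimizing GUE-implementations of truthful reporting in a dynamic social choice problem,'' arXiv:2610.10456, 2026.
\bibitem{AM} D. Abreu and H. Matsushima, ``Virtual implementation in iteratively undominated strategies: Complete information,'' \emph{Econometrica}, vol. 60, 1992.
\bibitem{BM} D. Bergemann and S. Morris, ``Robust virtual implementation,'' \emph{Theoretical Economics}, vol. 4, 2009.
\bibitem{GR} J. Glazer and R. W. Rosenthal, ``A note on Abreu--Matsushima mechanisms,'' \emph{Econometrica}, vol. 60, 1992.
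\bibitem{Sjostrom} T. Sj\"ostr\"om, ``Implementation in undominated Nash equilibria without integer games,'' \emph{Games and Economic Behavior}, vol. 6, 1994.
\bibitem{AGY} A. Arya, J. Glover, and R. Young, ``Virtual implementation in separable Bayesian environments using simple mechanisms,'' \emph{Games and Economic Behavior}, vol. 9, 1995.
\bibitem{AGR} A. Arya, J. Glover, and U. Rajan, ``Implementation in principal--agent models of adverse selection,'' \emph{Journal of Economic Theory}, vol. 93, 2000.
\bibitem{BL} T. B\"orgers and J. Li, ``Strategically simple mechanisms,'' \emph{Econometrica}, vol. 87, 2019.
\bibitem{MMT} C.-T. Ma, J. Moore, and S. Turnbull, ``Stopping agents from `cheating','' \emph{Journal of Economic Theory}, vol. 46, 1988.
\bibitem{MR} D. Mookherjee and S. Reichelstein, ``Implementation via augmented revelation mechanisms,'' \emph{Review of Economic Studies}, vol. 57, 1990.
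\bibitem{Brier} G. W. Brier, ``Verification of forecasts expressed in terms of probability,'' \emph{Monthly Weather Review}, vol. 78, 1950.
\bibitem{PSS} D. Precup, R. S. Sutton, and S. Singh, ``Eligibility traces for off-policy policy evaluation,'' in \emph{Proc. International Conference on Machine Learning}, 2000.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{Journal of Mathematical Economics}, vol. 16, 1987.
\end{thebibliography}

\end{document}
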